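# Optimal Approximation of Quadratic and Smooth Convex Functions by Hyper Input Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hundrieser, Kong and Schmidt-Hieber (2026) showed that a Hyper Input Convex Neural Network (HyCNN) with even widths $d_1,\dots,d_L$ approximates $x^2$ on $[0,1]$ with error $\frac18\prod_\ell d_\ell^{-2}$. We prove that, for all widths $d_\ell\ge2$, the best error is exactly $\frac18\prod_\ell(d_\ell+1)^{-2}$. At width two, this improves the rate from $4^{-L}$ to $9^{-L}$. For $\|x\|_2^2$ in dimension $d$, the optimal rate at width two is $9^{-L/d}$, up to a power of $L$. We then remove the restriction to quadratic targets. For every depth $L\ge2$ and every convex $f$ on $[0,1]$ with a Hölder continuous $L$-th derivative, the best error at width $m\to\infty$ is asymptotic to $\frac1{16}(\int_0^1\sqrt{f''})^2m^{-2L}$. The smoothness order $L$ cannot be lowered. Neither univariate formula changes if the sign constraints on the network are dropped.

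## 1 Introduction

This paper determines the best approximation error of HyCNNs (i) exactly for the univariate quadratic, (ii) with the sharp exponent for the multivariate quadratic at width two, and (iii) with the sharp constant for smooth univariate convex functions at every fixed depth.

**Convexity as an architectural constraint.** Input convex neural networks (ICNNs; Amos et al., 2017) guarantee a convex output through non-negative hidden-to-hidden weights. Hundrieser, Kong and Schmidt-Hieber (2026), henceforth HKS, showed that ReLU ICNNs need at least of order $\varepsilon^{-1/2}$ neurons to approximate $x^2$ within $\varepsilon$. Their HyCNNs use maxout units instead, and their main theorem (Theorem 3.3) gives an error that decays exponentially in the depth.

HKS also approximate $x^n$, at the price of multiplying the depth by $\lceil\log_2n\rceil$ (Theorem 3.5), and analytic functions with non-negative higher Taylor coefficients (Theorem A.3). Park and Kim (2026) cover general smooth convex functions through maxima of affine functions, with one neuron per affine piece.

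**Related constructions.** For unconstrained networks, fast approximation rests on sawtooth functions and approximate multiplication (Telgarsky, 2016; Yarotsky, 2017; Lu et al., 2021). A univariate network has at most $\prod_\ell(d_\ell+1)$ affine pieces, and Chen (2016) attains this number with ReLU sawtooth networks of width at least three. Such counts give lower bounds of order $m^{-2L}$ (Petersen and Voigtlaender, 2018). Two unconstrained layers of width $m$ can represent any linear spline with a constant multiple of $m^2$ knots (Daubechies et al., 2022). These constructions use negative weights.

Input convex networks yield extended formulations of polyhedra (Hertrich and Loho, 2024). In that literature, Ben-Tal and Nemirovski (2001) approximate the disc at an exponential rate by repeated folding. Kwan et al. (2022), building on Shitov (2014), obtain formulations of square-root size by grouping facets into well-separated classes. Our Lemmas B.3 and B.4 use separation in a similar spirit.

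**Contributions.** The table lists errors at depth $L$ and width $m$ for the maxout gate.

| Target | Upper bound of HKS | Best error (this paper) |
|---|---|---|
| $x^2$ | $\frac18m^{-2L}$, $m$ even | $\frac18(m+1)^{-2L}$, all $m\ge2$ |
| $x_1^2+\dots+x_d^2$ | decays only for $m\ge4$ | $9^{-L/d+O(\log L)}$ for $m=2$ |
| $x^n$ | $\frac n2(m-1)^{-2\lfloor L/\lceil\log_2n\rceil\rfloor}$, $m$ odd | $\sim\frac{n-1}{4n}m^{-2L}$ as $m\to\infty$ |
| smooth convex $f$ | special cases | $\sim\frac1{16}(\int_0^1\sqrt{f''})^2m^{-2L}$ as $m\to\infty$ |

For the quadratic, we build on the idea of HKS of hiding a sawtooth in a difference of convex functions. For general targets, we develop a construction that uses neither subtraction nor approximate multiplication.

**Paper organization.** Section 2 fixes the model. Section 3 treats the quadratic function, Section 4 treats smooth convex functions, and Section 5 lists what remains open. Appendix A contains the multivariate and multi-lane results, and Appendix B contains all proofs.

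## 2 HyCNNs and Their Approximation Error

**Architecture.** Following HKS, a HyCNN with input $x\in\mathbb R^d$ and widths $d_1,\dots,d_L$ is defined by $z_0=0$ and
$$z_{\ell+1}=\max_{k\in\{1,2\}}\big(V_\ell^kz_\ell+W_\ell^kx+b_\ell^k\big)\in\mathbb R^{d_{\ell+1}},\qquad h(x)=V_Lz_L+W_Lx+b_L.$$
The maximum is componentwise, and all entries of $V_\ell^k$ and $V_L$ are non-negative. Every neuron is then convex in $x$. Without the sign condition, we call the network *unconstrained*. The two arguments of a maximum are the *lanes* of the neuron, and their difference is its *switch*.

We write
$$E(f;d_1,\dots,d_L)=\inf_h\sup_{x\in[0,1]^d}|h(x)-f(x)|,$$
where $h$ ranges over HyCNNs with these widths. If all widths equal $m$, we write $E_{L,m}(f)$.

**Remark 2.1 (Smooth gates).** Lemma B.2 of HKS states that, for every $\tau>0$, a maxout HyCNN is a uniform limit of HyCNNs with the same widths and the gate $\tau\log(e^{a/\tau}+e^{b/\tau})$. Our upper bounds on $E$ therefore hold for these gates as well. Our lower bounds concern the maxout gate.

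## 3 Approximation of Quadratic Functions

**Limited expressivity of maxout networks.** We first record the benchmark given by the standard count of affine pieces. For convex $f\in C^2[0,1]$, put
$$S(f)=\int_0^1\sqrt{f''(x)}\,dx.$$

**Proposition 3.1.** *Let $h$ be a univariate, possibly unconstrained, network with widths $d_1,\dots,d_L$, and let $N=\prod_\ell(d_\ell+1)$. Then*
$$\sup_{[0,1]}|h(x)-x^2|\ge\frac1{8N^2}\qquad\text{and}\qquad\sup_{[0,1]}|h-f|\ge\frac{S(f)^2-o(1)}{16N^2}$$
*for every convex $f\in C^2[0,1]$. The term $o(1)$ depends only on $f$ and $N$ and vanishes as $N\to\infty$.*

**Expressivity of HyCNNs.** HyCNNs meet the first bound with equality.

**Theorem 3.2 (Exact Quadratic Approximation).** *For all $L\ge1$ and all integers $d_1,\dots,d_L\ge2$,*
$$E(x^2;d_1,\dots,d_L)=\frac1{8\prod_{\ell=1}^L(d_\ell+1)^2},$$
*and the infimum is attained.*

**Remark 3.3 (Interpretation of Theorem 3.2).** Equality requires every neuron to cut every existing affine piece, so no neuron can be reserved for carrying the current approximation forward. Our construction carries it inside two of the cutting neurons, by adding the same convex function to both lanes. At width two, the optimal network is given by $A_0=x$, $B_0=0$ and
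$$A_{\ell+1}=\max(3A_\ell+6B_\ell,\;9A_\ell-4),\qquad B_{\ell+1}=\max(9B_\ell,\;6A_\ell+3B_\ell-2),$$
with output $9^{-L}(A_L+B_L-\frac18)$.

This network is also asymptotically the smallest among all architectures, including those with layers of width one.

**Corollary 3.4.** *As $\varepsilon\to0$, the least total number of neurons in a HyCNN that approximates $x^2$ on $[0,1]$ within $\varepsilon$ is*
$$\log_3(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$

The theorem of HKS gives the upper bound $\log_2(1/\varepsilon)+O(1)$.

## 4 Approximation of Smooth Convex Functions

The proof of Theorem 3.2 uses the self-similarity of the parabola. Nevertheless, the same rate holds for every sufficiently smooth convex function, with no additional layer.

**Theorem 4.1 (Smooth Convex Function Approximation).** *Let $L\ge2$, and let $f\in C^L[0,1]$ be convex, with $f^{(L)}$ Hölder continuous of some order $\alpha\in(0,1]$. Then*
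$$\lim_{m\to\infty}m^{2L}E_{L,m}(f)=\frac1{16}\Big(\int_0^1\sqrt{f''(x)}\,dx\Big)^2.$$

The second derivative may vanish on an arbitrary subset of $[0,1]$, and the higher derivatives may have any sign. For $x^n$ with $n\ge2$, the limit equals $(n-1)/(4n)$.

**Remark 4.2 (Interpretation of Theorem 4.1).** The limit is the constant of free-knot linear spline approximation; see McClure (1975) for asymptotics of this type. Thus a HyCNN with $O(Lm^2)$ parameters is asymptotically as accurate as the best spline with $m^L$ free knots.

The proof splits $f$ into a piecewise quadratic part and a convex remainder of small curvature. The first part determines the constant and receives almost all of the width. The second derivative of the remainder is approximated by a short sum of convolutions of atomic measures on separated scales. A single layer can perform one such convolution exactly.

At depth two, the assumption asks only that the function $f''$ appearing in the formula be Hölder continuous. At larger depths, no smoothness order below $L$ suffices.

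**Proposition 4.3.** *Let $L\ge3$ and $0<\alpha<1$. There is an $f\in C^{L-1,\alpha}[0,1]$ with $f''\ge1$ and $\limsup_{m\to\infty}m^{2L}E_{L,m}(f)=\infty$.*

## 5 Discussion and Limitations

For the univariate quadratic, enforcing convexity costs no accuracy at any widths $d_\ell\ge2$. For smooth univariate convex targets, it costs nothing to leading order in the width.

Theorem 4.1 is asymptotic, and the constants in its proof grow quickly with $L$. It does not replace the monomial bound of HKS at small widths. We leave open the endpoint case $f\in C^L$, a multivariate version of Theorem 4.1, and the exact exponent for $\|x\|_2^2$ when $d\ge2$ and $m\ge3$. None of our results concerns training.

# Supplementary Material

## A Additional Theoretical Results

The first result improves Theorem A.2 of HKS and adds a lower bound.

**Theorem A.1 (Multivariate Quadratic).** *Let $d,m,L\ge1$, and consider $\|x\|_2^2$ on $[0,1]^d$.*

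*(i) For every integer $1\le k\le m/2$,*
$$E_{L,m}(\|x\|_2^2)\le\frac d8\big(\lfloor m/k\rfloor+1\big)^{-2\lfloor L/\lceil d/k\rceil\rfloor}.$$

*(ii) There is a constant $C=C(d,m)$ such that*
$$E_{L,m}(\|x\|_2^2)\ge(2L+2)^{-C}(2^m-1)^{-2L/d}.$$

*In particular, $\lim_{L\to\infty}E_{L,2}(\|x\|_2^2)^{1/L}=9^{-1/d}$ in every dimension, whereas width one gives at best a polynomial rate.*

Counting all activation patterns gives only $2^m$ in place of $2^m-1$, which would not determine the exponent at width two. The improvement uses the convexity of the neurons.

HKS also study networks with $K$ lanes per neuron, and find empirically that $K=2$ performs best. For the quadratic, the comparison can be made exactly.

**Proposition A.2 (Several Lanes).** *With $K\ge2$ lanes and even widths, the best error for $x^2$ on $[0,1]$ is $\frac18\prod_\ell(1+(K-1)d_\ell)^{-2}$. If $\Lambda=K\sum_\ell d_\ell$ is the total number of lanes, this error is at least $\frac183^{-\Lambda/2}$, with equality exactly when $K=d_1=\dots=d_L=2$.*

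## B Omitted Proofs

### B.1 Technical lemmas

Call a function *available at layer $\ell$* if it is a non-negative combination of the neurons of that layer plus an affine function. At layer $0$, this means that it is affine. The available functions form a convex cone, and a neuron of layer $\ell+1$ is any maximum of two functions available at layer $\ell$. One neuron passes an available function to the next layer. Running networks in parallel adds their widths.

For functions $q:[0,1]^d\to\mathbb R$ and $s:[0,1]^d\to[0,1]$, say that a layer *stores* $(q,s)$ if
$$B=\tfrac12(q-s^2)\qquad\text{and}\qquad A=B+s$$
agree on the cube with functions available at that layer. Since $A+B=q+s(1-s)$, we then have
$$\big|A+B-\tfrac18-q\big|\le\tfrac18.\tag{1}$$
Let $T_n(t)=\operatorname{dist}(nt,2\mathbb Z)$.

**Lemma B.1 (Refinement).** *Let $n\ge3$. If a layer stores $(q,s)$, then a further layer with $n-1$ neurons can store $(n^2q,T_n\circ s)$.*

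*Proof.* All sums run over $1\le j\le n-1$. For $t\in[0,1]$,
$$T_n(t)=nt+2n\sum_j(-1)^j(t-j/n)_+,\qquad\tfrac12\big(n^2t^2-T_n(t)^2\big)=2n\sum_{j\text{ odd}}(t-j/n)_+.$$
The first identity follows by comparing slopes. In the second, both sides equal $2i\,nt-2i^2$ when $|nt-2i|\le1$ for an integer $i$. The two functions to be stored are therefore
$$B^+=n^2B+2n\sum_{j\text{ odd}}(s-j/n)_+,\qquad A^+=n^2B+ns+2n\sum_{j\text{ even}}(s-j/n)_+.$$

Set $(R_1,R_2)=(B/2,A/2)$ for odd $n$, and $(R_1,R_2)=(0,(A+B)/2)$ for even $n$. Set $R_j=0$ for $j\ge3$. The functions
$$z_j=\max(B+R_j,\;A+R_j-j/n)=B+R_j+(s-j/n)_+$$
are admissible neurons. There are $\lfloor n/2\rfloor$ odd indices and $\lfloor(n-1)/2\rfloor$ even ones. Substituting, we find for either parity of $n$ that
$$B^+=2n\sum_{j\text{ odd}}z_j,\qquad A^+=2n\sum_{j\text{ even}}z_j.\qquad\square$$

The remaining lemmas concern networks on all of $\mathbb R$. Measures are finite, non-negative and compactly supported, and atomic measures have finitely many atoms. Put
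$$U_\mu(x)=\int(x-y)_+\,d\mu(y),$$
so that $U_\mu''=\mu$. Call $\mu$ available if $U_\mu$ is. For atomic $\mu$, let $w_\ell(\mu)$ be the least width for which $\mu$ can be made available at layer $\ell$. This quantity is subadditive in $\mu$, non-increasing in $\ell$, and unchanged when $\mu$ is translated or multiplied by a positive number.

**Lemma B.2 (Merging neighbours).** *Let $\mu=\sum_{j=1}^Nc_j\delta_{y_j}$ with $y_1<\dots<y_N$. For $1\le j<N$, let $\pi_j$ be an atomic measure on $[y_j,y_{j+1}]$ with the same mass and barycenter as $c_j\delta_{y_j}+c_{j+1}\delta_{y_{j+1}}$. If $\sum_{j\text{ odd}}\pi_j$ and $\sum_{j\text{ even}}\pi_j$ are available at layer $\ell$, then a single neuron of layer $\ell+1$ can compute $U_\mu$.*

*Proof.* For $1\le j<N$, put
$$D_j(x)=c_j(x-y_j)_++c_{j+1}(x-y_{j+1})_+-U_{\pi_j}(x).$$
This function vanishes outside $(y_j,y_{j+1})$ and is concave on $[y_j,y_{j+1}]$, so it is non-negative. Also put $D_0=c_1(y_1-x)_+$ and $D_N=c_N(x-y_N)_+$. At every point, at most one of $D_0,\dots,D_N$ is non-zero. Hence
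$$U_\mu=\max\Big(U_\mu-\sum_{j\text{ odd}}D_j,\;U_\mu-\sum_{j\text{ even}}D_j\Big).$$
The term $c_j\delta_{y_j}$ occurs in $D_{j-1}''$ and in $D_j''$, thus once for each parity. The two lanes therefore have second derivatives $\sum_{j\text{ odd}}\pi_j$ and $\sum_{j\text{ even}}\pi_j$, and both are available. $\square$

Call an atomic measure *balanced* if the masses of any two of its atoms differ by a factor of at most two. For the rest of this subsection, fix integers $L,M\ge2$. Implied constants depend only on $L$.

**Lemma B.3 (Two layers).** *Let $\mu$ be balanced, with at most $M^2$ atoms, all in $[0,2]$ and at least $M^{-2L}$ apart. Then $w_2(\mu)=O(M\log M)$.*

*Proof.* Order the atoms as $y_1<y_2<\cdots$, and call $y_M,y_{2M},\dots$ markers. Let $\gamma=M^{-2L}/4$, and let $j_0$ be the least integer with $\gamma(5/4)^{j_0}\ge2$. Let $Z$ consist of all markers $a$ and all points $a\pm\gamma(5/4)^j$ with $0\le j\le j_0$. The first layer computes $(x-z)_+$ for $z\in Z$. It has $O(M\log M)$ neurons and makes every measure on $Z$ available.

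Split $\mu$ into $M$ classes according to the index modulo $M$. Let $y<y'$ be consecutive atoms of one class, let $D=y'-y$, and let $b$ be their barycenter. Since $\mu$ is balanced, $b$ has distance at least $D/3$ from both atoms. The interval $[y,y']$ contains a marker $a$. Hence $b$ lies between two points of $Z$ whose distance is at most $\max(\gamma,|b-a|/4)\le D/4$. Both points belong to $[y,y']$, and they carry a measure with the mass and barycenter of the pair. By Lemma B.2, each class needs one neuron in the second layer. $\square$

Now fix $\lambda\in[M^{-L},M^{-2}]$ and put $\Delta_k=\lambda M^{2-k}$ for $2\le k\le L$. A *factor of level $k$* is a balanced measure whose atoms are at least $2^L\Delta_k$ apart and which

- has at most $M^2$ atoms, all in $[0,1]$, if $k=2$;
- is supported in $[0,\Delta_{k-1}-\Delta_k]$, and so has at most $M$ atoms, if $k\ge3$.

Deleting atoms from a factor leaves a factor.

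**Lemma B.4 (One convolution per layer).** *Let $3\le\ell\le L$. Let $\nu_k$ be a factor of level $k$ for $2\le k<\ell$, and let $\sigma$ consist of at most $M$ atoms in $[0,\Delta_{\ell-1}]$. Then*
$$w_\ell(\nu_2*\dots*\nu_{\ell-1}*\sigma)=O(M\log M).$$

*Proof.* We use strong induction on $\ell$ and may assume that all measures are non-zero. Put $\Delta=\Delta_{\ell-1}$ and
$$\rho=\nu_2*\dots*\nu_{\ell-1}=\sum_jc_j\delta_{y_j},\qquad y_1<y_2<\cdots.$$

*Step 1: Separation.* The measure $\nu_{k+1}*\dots*\nu_{\ell-1}$ is supported in $[0,\Delta_k]$, where an empty convolution means $\delta_0$. The atoms of $\rho$ are therefore ordered lexicographically by their indices $(i_2,\dots,i_{\ell-1})$ in the factors, and they are at least $(2^L-1)\Delta$ apart. Their masses differ by a factor of at most $2^{L-2}$. Thus the barycenter $b_j$ of the $j$-th and $(j+1)$-st atoms satisfies
$$y_j+\Delta\le b_j\le y_{j+1}-\Delta.\tag{2}$$
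Let $\rho^{\rm o}$ and $\rho^{\rm e}$ be the sums of the merged atoms $(c_j+c_{j+1})\delta_{b_j}$ over odd and even $j$, respectively.

*Step 2: Each translate costs one neuron.* For $t\in[0,\Delta]$, put
$$\pi_j=(c_j+c_{j+1})\Big(\big(1-\tfrac t\Delta\big)\delta_{b_j}+\tfrac t\Delta\delta_{b_j+\Delta}\Big).$$
This measure has barycenter $b_j+t$, and by (2) it is supported in $[y_j+t,y_{j+1}+t]$. Make $\rho^{\rm o}$, $\rho^{\rm e}$ and their translates by $\Delta$ available at layer $\ell-1$. Lemma B.2 then produces $\rho*\delta_t$ with one neuron, for any $t\in[0,\Delta]$. Using one neuron for each atom of $\sigma$, we obtain
$$w_\ell(\rho*\sigma)\le M+2w_{\ell-1}(\rho^{\rm o})+2w_{\ell-1}(\rho^{\rm e}).\tag{3}$$

*Step 3: The merged measures are sums of shorter convolutions.* Two consecutive atoms of $\rho$ have indices
$$(i_2,\dots,i_{k-1},i,\text{last},\dots,\text{last})\quad\text{and}\quad(i_2,\dots,i_{k-1},i+1,\text{first},\dots,\text{first})$$
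for some $2\le k<\ell$, which we call the type of the pair. The common prefix multiplies both masses by the same number and shifts both positions by the same amount. Hence the merged atoms of type $k$ sum to $\nu_2*\dots*\nu_{k-1}*\sigma_k$. Here $\sigma_k$ has one atom for each $i$, located in the convex hull of the support of $\nu_k*\dots*\nu_{\ell-1}$.

For $k\ge3$, the measure $\sigma_k$ has at most $M$ atoms, all in $[0,\Delta_{k-1}]$, as the induction hypothesis requires.

For $k=2$, it has at most $M^2$ atoms, all in $[0,2]$. By (2), they are at least $2\Delta\ge M^{-2L}$ apart. Their masses are $ea_i+e'a_{i+1}$, where the $a_i$ are the masses of $\nu_2$ and $e,e'>0$ do not depend on $i$. So $\sigma_2$ is balanced and satisfies the assumptions of Lemma B.3.

For pairs of a fixed type, the rank $j$ is an affine function of $(i_2,\dots,i_{k-1},i)$ with integer coefficients. Its parity depends only on the parities of these indices. Splitting each of $\nu_2,\dots,\nu_{k-1},\sigma_k$ by index parity thus writes both $\rho^{\rm o}$ and $\rho^{\rm e}$ as sums of at most $2^L$ measures of the two kinds just described. Each has $w_{\ell-1}=O(M\log M)$, by Lemma B.3 or by induction. When $\ell=3$, only type $2$ occurs, which starts the induction. The claim follows from (3). $\square$

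### B.2 Proof for limited expressivity

*Proof of Proposition 3.1.* On an interval where all neurons of layer $\ell-1$ are affine, each neuron of layer $\ell$ has at most one kink. Hence $h$ has at most $N$ affine pieces.

Let $\varepsilon=\sup|h-f|$. Suppose that $h$ is affine and $f''\ge c\ge0$ on an interval of length $\lambda$. The second difference of $f-h$ at its endpoints and midpoint is at least $c\lambda^2/4$ and at most $4\varepsilon$. Thus $\lambda\sqrt c\le4\sqrt\varepsilon$.

Divide $[0,1]$ into $J$ equal blocks, and let $g_i$ be the minimum of $f''$ on block $i$. Summing over the common refinement of blocks and pieces gives
$$\frac1J\sum_{i=1}^J\sqrt{g_i}\le4(N+J-1)\sqrt\varepsilon.$$
Take $J=1$ for $f(x)=x^2$. For general $f$, take $J=\lceil\sqrt N\rceil$, so that the left side tends to $S(f)$. $\square$

### B.3 Proofs for quadratic functions

*Proof of Theorem 3.2.* Layer $0$ stores $(x^2,x)$, with $B=0$ and $A=x$. Apply Lemma B.1 successively with $n=d_1+1,\dots,d_L+1$. Layer $L$ then stores $(N^2x^2,s)$ for some $s$, where $N=\prod_\ell(d_\ell+1)$. By (1), the output $N^{-2}(A+B-\frac18)$ has error at most $1/(8N^2)$. Proposition 3.1 gives the matching lower bound. $\square$

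*Proof of Corollary 3.4.* A width-two network with $t$ neurons achieves the error $3^{-t}/8$, which gives the upper bound.

For the lower bound, take any HyCNN with $t$ neurons and cut it after each layer of width one. Let the resulting blocks have $n_1,n_2,\dots$ neurons, and put $t_i=n_1+\dots+n_i$. Each block ends in a scalar convex function, which for the last block is the output. Let $N_i$ be its number of pieces, with $N_0=1$ and $t_0=0$. We claim that
$$N_i\le2\cdot3^{n_i/2}N_{i-1}\qquad\text{and}\qquad N_i\le N_{i-1}+3^{n_i}.\tag{4}$$

The first bound is the piece count from Appendix B.2. Indeed, $w+1\le3^{w/2}$ for integers $w\ge2$, and a block has at most one layer of width one.

For the second bound, let $z$ be the convex function entering the block, and process the neurons in order. On an interval where the earlier neurons of the block each use a fixed lane, the next switch is a multiple of $z$ plus an affine function. It is convex or concave, so it splits the interval into at most three parts with a fixed lane. We end with at most $3^{n_i}$ intervals, inside which kinks can occur only at kinks of $z$. This proves (4).

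Put $r_i=\max(3,N_i3^{-t_i/2})$. If $n_i\le t_{i-1}$, the second bound gives $N_i3^{-t_i/2}\le r_{i-1}/\sqrt3+1$, hence $r_i\le r_{i-1}$. Otherwise $t_i>2t_{i-1}$, which happens at most $1+\log_2t$ times, and the first bound gives $r_i\le2r_{i-1}$. The output thus has at most $6t\,3^{t/2}$ pieces. As in Appendix B.2, its error is at least $(288\,t^23^t)^{-1}$, and the assertion follows. $\square$

### B.4 Proofs for smooth convex functions

The following proposition handles the remainder described in Remark 4.2.

**Proposition B.5.** *Let $L\ge2$, and let $M\ge2$ be a power of two. Let $r\in C^1[0,1]$ have an absolutely continuous derivative, with $0\le r''\le\eta$ almost everywhere. Suppose that on each dyadic interval of length $M^{-2}$ there is a polynomial $P$ of degree at most $n=L-2$ with $P\le r''\le P+\zeta$ almost everywhere. Then a HyCNN of depth $L$ and width $O(M(\log M)^{L+1})$ approximates $r$ uniformly within*
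$$O\big(\eta M^{-2L}+\zeta M^{-4}\big).$$
*The implied constants depend only on $L$.*

*Proof.* Up to an affine function, $r=U_\mu$ with $d\mu=r''dx$. We modify $\mu$ by two operations.

- *Lumping* replaces a density bounded by $\theta$ on an interval $I$ with two atoms at the endpoints, preserving mass and barycenter. This amounts to linear interpolation. It changes $U_\mu$ only on $I$, and by at most $\theta|I|^2/8$.
- *Deleting* mass $\varepsilon$ from $[0,1]$ changes $U_\mu$ by at most $\varepsilon$ on $[0,1]$.

*Step 1: Non-negative coefficients.* Consider a dyadic interval of length $M^{-2}$ and its polynomial $P$. Call a dyadic subinterval *bad* if $P\not\equiv0$ and the open complex disc with that subinterval as diameter contains a root of $P$. Otherwise call it *good*. Discs of the same size are disjoint, so at most $n$ subintervals of each length are bad.

Starting from the intervals of length $M^{-2}$, bisect bad intervals until their length is $M^{-L}$. The resulting partition of $[0,1]$ has $O(\log M)$ different lengths, and each occurs $O(M^2)$ times.

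On a good interval $I=[a_I,a_I+\lambda]$,
$$P(a_I+\lambda t)=\pm\sum_{i=0}^nc_{I,i}\,t^i(1-t)^{n-i},\qquad c_{I,i}\ge0.\tag{5}$$
This is the classical one-circle theorem (see Krandick and Mehlhorn, 2006). To verify it, factor the left side over $\mathbb R$. A real root $z\notin(0,1)$ contributes $(1-z)t-z(1-t)$, whose two coefficients do not have opposite signs. A conjugate pair contributes
$$|z|^2(1-t)^2+2\big(|z-\tfrac12|^2-\tfrac14\big)t(1-t)+|1-z|^2t^2,$$
whose coefficients are non-negative. Multiplication by powers of $t+(1-t)$ raises the degree to $n$.

Let $p=P$ on the good intervals with a plus sign in (5), and $p=0$ elsewhere. Then $0\le p\le r''$. Moreover, $r''-p\le\zeta$ on all good intervals. Lump $r''-p$ on each interval of the partition, and lump $p$ on each of the $M^{L-2}$ equal parts of each interval. These parts and the remaining bad intervals have length at most $M^{-L}$. The error is therefore $O(\eta M^{-2L}+\zeta M^{-4})$.

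*Step 2: Convolution structure.* We claim that the lumped measure is a sum of $O(\log M)$ translates of measures
$$\nu_2*\dots*\nu_L\tag{6}$$
of the following form. For one of the lengths $\lambda$, and with $\Delta_k=\lambda M^{2-k}$, the measure $\nu_2$ has $O(M^2)$ atoms in $\lambda\mathbb Z\cap[0,1]$, and each $\nu_k$ with $k\ge3$ is supported in $\Delta_k\{0,\dots,M-1\}$.

For the lumps of $r''-p$ on intervals of length $\lambda$, take $\nu_3=\dots=\nu_L=\delta_0$.

For $p$, fix $\lambda$ and the index $i$ in (5). The corresponding part of $p\,dx$ is the convolution of $\nu_2=\sum_Ic_{I,i}\delta_{a_I}$ with the density $t^i(1-t)^{n-i}$ on $[0,\lambda]$, where $t=x/\lambda$. As in tensor representations of polynomials (Oseledets, 2013), expand $t$ in digits $j_k\in\{0,\dots,M-1\}$ and a remainder $u\in[0,1)$:
$$t=\sum_{k=3}^Lj_kM^{2-k}+uM^{2-L},\qquad1-t=\sum_{k=3}^L(M-1-j_k)M^{2-k}+(1-u)M^{2-L}.$$
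Multiplying out writes the density as a sum of at most $(L-1)^n$ products $\psi_3(j_3)\cdots\psi_L(j_L)\psi(u)$ of non-negative functions. Each product is the density of a measure $\nu_3*\dots*\nu_L*\omega$, with $\omega$ supported in $[0,\Delta_L]$. Lumping is linear and replaces $\omega$ by two atoms. This proves the claim.

*Step 3: Splitting into factors.* From each $\nu_k$, delete the atoms lighter than $M^{-2L-2}$ times its total mass. Each convolution loses a fraction $O(M^{-2L})$ of its mass. The masses of all convolutions sum to $\int r''\le\eta$, so the error is $O(\eta M^{-2L})$.

Sort the remaining atoms of $\nu_k$ by the dyadic range of their mass and by the residue modulo $2^L$ of their position divided by $\Delta_k$. For $k=2$, split further into groups of at most $M^2$ atoms. This writes $\nu_k$ as a sum of $O(\log M)$ factors of level $k$.

Expanding (6), we obtain $O((\log M)^L)$ convolutions of factors in total. Each has $w_L=O(M\log M)$, by Lemma B.3 if $L=2$ and by Lemma B.4 otherwise. Subadditivity of $w_L$ completes the proof. $\square$

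*Proof of Theorem 4.1.* Proposition 3.1 gives the lower bound. For the upper bound, write $S=S(f)$. If $S=0$, then $f$ is affine, so assume $S>0$. Let $m$ be large. Implied constants depend on $f$ and $L$.

*Step 1: The piecewise quadratic part.* Let $m_1=m-\lceil m/\log m\rceil$, and let $J$ be the largest power of two not exceeding $\sqrt m$. Divide $[0,1]$ into $J$ equal blocks, let $g_i$ be the minimum of $f''$ on block $i$, and set
$$k_i=\Big\lfloor\frac{(m_1-J)\sqrt{g_i}}{JS}\Big\rfloor.$$
Divide block $i$ into $\max(k_i,1)$ equal cells. Since $J^{-1}\sum_i\sqrt{g_i}\le S$, there are at most $m_1$ cells.

Define a continuous function $s$ with $s(0)=0$ as follows. It is constant on blocks with $k_i=0$. On every other cell, it passes linearly from $0$ to $1$ or from $1$ to $0$. Thus $|s'|=Jk_i$ on block $i$. Choose $q\in C^1[0,1]$ with $q''=2(s')^2$ on each cell.

The functions $B=\frac12(q-s^2)$ and $A=B+s$ are affine on each cell. If $s'$ jumps by $v$ at a node, their slopes jump by $-sv$ and $(1-s)v$, respectively. At every node, either $s=0$ and $v\ge0$, or $s=1$ and $v\le0$. Hence $A$ and $B$ are convex, and a first layer consisting of the hinges $(x-a)_+$ at the interior nodes $a$ stores $(q,s)$.

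Apply Lemma B.1 with $n=m_1+1$ in each of the other $L-1$ layers. By (1), a HyCNN of depth $L$ and width $m_1$ approximates
$$q_0=\frac{S^2}{2(m_1-J)^2}\,q$$
within
$$\frac{S^2}{16(m_1-J)^2(m_1+1)^{2L-2}}=\big(1+o(1)\big)\frac{S^2}{16}m^{-2L}.\tag{7}$$

*Step 2: The remainder.* Put $r=f-q_0$. On block $i$, we have $q_0''=(SJk_i/(m_1-J))^2$, and so
$$0\le g_i-q_0''\le\frac{2\sqrt{g_i}\,SJ}{m_1-J}=O(m^{-1/2}).$$
As $f''$ is $\alpha$-Hölder, it follows that $0\le r''\le\eta$ with $\eta=O(m^{-\alpha/2})$.

Let $M$ be the largest power of two not exceeding $m/(\log m)^{L+3}$. For large $m$, every dyadic interval of length $M^{-2}$ lies in one block, so $q_0''$ is constant on it. Taylor expansion of $f''$ to degree $L-2$, followed by a downward shift, provides the polynomials required in Proposition B.5, with $\zeta=O(M^{-2(L-2+\alpha)})$.

The resulting network has width $O(m/(\log m)^2)$, which is at most $m-m_1$ for large $m$. Its error is
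$$O\big((m^{-\alpha/2}+M^{-2\alpha})M^{-2L}\big)=o(m^{-2L}).$$
Running the two networks in parallel and adding (7) proves the theorem. $\square$

*Proof of Proposition 4.3.* We combine the VC argument of Yarotsky (2017) with Baire's theorem. Put $p=L-1+\alpha$, so that $2<p<L$. In a small ball around $x^2$ in $C^{L-1,\alpha}[0,1]$, every function satisfies $f''\ge1$. If the proposition were false, this ball would be covered by the closed sets
$$X_c=\{f:E_{L,m}(f)\le cm^{-2L}\text{ for all }m\},\qquad c\in\mathbb N.$$
Some $X_c$ would then contain a ball around a function $f_0$.

Fix a smooth function $\phi$ with compact support in $(0,1)$ and $\phi(\frac12)=1$. For small $\gamma>0$, the set $X_c$ contains
$$f_0(x)+\gamma N^{-p}\sum_{j=0}^{N-1}\pm\phi(Nx-j)$$
for all $N$ and all choices of signs. For large $m$, choose $N\asymp m^{2L/p}$ with $\gamma N^{-p}>cm^{-2L}$, and put $x_j=(j+\frac12)/N$. As $h$ ranges over HyCNNs of depth $L$ and width $m$, the functions $\operatorname{sign}(h(x)-y)$ shatter the $N$ points $(x_j,f_0(x_j))$.

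The functions $h(x)-y$ are computed by a single ReLU architecture of fixed depth with $O(m^2)$ parameters. A ReLU architecture with $W$ parameters and depth $D$ has VC dimension $O(WD\log W)$ (Bartlett et al., 2019). Hence $N=O(m^2\log m)$, contradicting $2L/p>2$. $\square$

### B.5 Proofs for additional theoretical results

*Proof of Theorem A.1(i).* Put $w=\lfloor m/k\rfloor\ge2$ and $L'=\lfloor L/\lceil d/k\rceil\rfloor$. If $u$ is available at some layer, then this layer stores $(x_i^2+u,x_i)$, with $B=u/2$ and $A=u/2+x_i$. By Lemma B.1 and (1), after $L'$ further layers of width $w$, a function within $\frac18(w+1)^{-2L'}$ of $x_i^2+u$ is available.

Starting from $u=0$, a network of width $w$ can thus process $\lceil d/k\rceil$ coordinates in succession. Run $k$ such networks in parallel and add their outputs. The $d$ errors sum to the stated bound. $\square$

*Proof of Theorem A.1(ii).* Put $\beta=2^m-1$. A *cell of level $\ell$* is a class of points of the cube that agree on which switches of the first $\ell$ layers are non-negative. By induction on $\ell$, cells are convex, and the neurons of the first $\ell$ layers are affine on them. Let $C_\ell(x)$ be the cell containing $x$. Each cell has at most $2^m$ children, that is, subcells of the next level.

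*Step 1: Cells with $2^m$ children.* Let $s_1,\dots,s_m$ be the switches of layer $\ell+1$. There is a vector $a\ne0$ such that $F=\sum_ja_js_j$ is convex on $\mathbb R^d$. For $\ell=0$, all switches are affine. For $\ell\ge1$, choose $a^\top(V_\ell^1-V_\ell^2)$ to be zero if this matrix is singular, and a standard unit vector otherwise.

A cell of level $\ell$ with $2^m$ children contains a point where $s_j\ge0$ holds exactly for the indices with $a_j>0$. It also contains a point with the opposite pattern. We have $F\ge0$ at the first point and $F\le0$ at the second, and at least one inequality is strict. The cell therefore meets the boundary of one of the convex sets $\{F<0\}$ and $\{F\le0\}$.

Let $\Gamma$ be the union of these $2L$ boundaries. Every cell that misses $\Gamma$ has at most $\beta$ children. We use the standard fact that, for $0<\gamma\le1$, the points of the cube within distance $\gamma$ of the boundary of a convex set have volume $O_d(\gamma)$.

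*Step 2: Most points lie in large cells.* We prove by induction on $d$ that there is a $\kappa=\kappa(d,m)$ with the following property. For every network of depth $L\ge0$ and every $\theta\in(0,\frac12]$, with $T=(L+1)/\theta$,
$$\operatorname{vol}\big\{x:\operatorname{vol}C_L(x)<T^{-\kappa}\beta^{-L}\big\}\le\theta.\tag{8}$$
The case $d=0$ is trivial if a point is given volume one. Let $d\ge1$. The exponents $\kappa_1,\kappa_2,\kappa_3$ below depend only on $d$ and $m$, and can absorb constant factors because $T\ge2$.

Take $\gamma=c_d/T<1$, with $c_d$ so small that the points within distance $\gamma$ of $\Gamma$ have volume at most $\theta/3$. Discard these points.

Fixing one coordinate gives a HyCNN in $d-1$ variables, whose cells are the sections of the original cells. Apply the induction hypothesis with $\theta/(3d(L+1))$ to each coordinate and each truncation of the network, and use Fubini's theorem. After discarding a further volume of at most $\theta/3$, every remaining $x$ satisfies
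$$\operatorname{vol}_{d-1}\big(C_\ell(x)\cap\{y:y_i=x_i\}\big)\ge T^{-\kappa_1}\beta^{-\ell}\qquad\text{for all }i\le d\text{ and }0\le\ell\le L.$$

For a remaining $x$, let $\ell\in\{0,\dots,L\}$ be the last level at which $C_\ell(x)$ has diameter greater than $\gamma$. This cell contains a point $y$ with $|y_i-x_i|\ge\gamma/(2\sqrt d)$ for some $i$. It contains the cone with apex $y$ over the corresponding section, so its volume is at least $T^{-\kappa_2}\beta^{-\ell}$. At most $T^{\kappa_2}\beta^\ell$ cells of level $\ell$ are this large.

The later cells containing $x$ have diameter at most $\gamma$. They miss $\Gamma$ and have at most $\beta$ children each. All remaining points therefore lie in at most
$$\sum_{\ell=0}^LT^{\kappa_2}\beta^\ell\cdot2^m\beta^{L-\ell}\le T^{\kappa_3}\beta^L$$
cells of level $L$. Among these, the cells of volume less than $\frac\theta3T^{-\kappa_3}\beta^{-L}$ cover a volume of at most $\theta/3$. Since $\theta\ge1/T$, this proves (8).

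*Step 3: Conclusion.* Taking $\theta=\frac12$ gives a convex cell of volume $v\ge(2L+2)^{-\kappa}\beta^{-L}$ on which the output is affine. Its closure contains a segment of length $v^{1/d}$. Along this segment, $\|x\|_2^2$ has second derivative $2$, so the error is at least $v^{2/d}/8$ by the argument in Appendix B.2. This proves (ii). The limit at width two follows from (ii) and from (i) with $k=1$. $\square$

*Proof of Proposition A.2.* A neuron with $K$ lanes adds at most $K-1$ kinks to each affine piece, which gives the lower bound as in Appendix B.2.

For the upper bound, use the proof of Lemma B.1 with $n=1+(K-1)d_\ell$. Since $d_\ell$ is even, the indices $1,\dots,n-1$ split into $d_\ell$ groups, each consisting of $K-1$ indices of equal parity. For such a group $G$,
$$\sum_{j\in G}z_j=\max_{0\le i\le K-1}\Big(iA+(K-1-i)B+\sum_{j\in G}R_j-c_i\Big),$$
where $c_i$ is the sum of the $i$ smallest numbers $j/n$ with $j\in G$. This is a single neuron with $K$ lanes, and $A^+$ and $B^+$ are non-negative combinations of these $d_\ell$ neurons. The formula now follows as in Theorem 3.2.

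Finally, $t=Kd_\ell$ is even and at least $4$, so $1+(K-1)d_\ell\le t-1\le3^{t/4}$, with equality throughout exactly when $t=4$. Multiplying over the layers gives the last assertion. $\square$
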